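# A channel under partially coordinated jamming and eavesdropping attack: how much of the correlated randomness may the jammer learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite arbitrarily varying wiretap channels (AVWCs) whose eavesdropper knows the correlated randomness and may send $n\rho$ bits about it to the jammer before a block of length $n$ is transmitted. For every symmetrizable AVWC with positive correlated random coding secrecy capacity, a positive secrecy rate survives exactly when $\rho$ is below the least Shannon capacity of a symmetrizing channel. We determine the secrecy capacity for all $\rho$, under both the mean and the maximal strong secrecy criterion, in two cases. If the receiver is more capable than the eavesdropper for all mixtures of states, the formula is single-letter. This covers every finite arbitrarily varying channel without an eavesdropper. If the receiver's channel matrices are affinely independent, we give a multi-letter formula for an arbitrary eavesdropper. In both cases, for any fixed error probability, it suffices that the correlated randomness exceed the leak by a constant number of bits. For the remaining channels we give upper and lower bounds.

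## I. Introduction

An arbitrarily varying wiretap channel (AVWC) exposes a transmission to two attackers. A jammer selects the channel state at every time instant, and an eavesdropper observes a second channel output. Against the jammer, sender and receiver can use correlated randomness, which means that they draw their code at random from an agreed family.

The value of this resource is well understood when there is no eavesdropper, that is, for the arbitrarily varying channel (AVC). Blackwell, Breiman and Thomasian [2] found the capacity with correlated randomness. Ahlswede [3] showed that the capacity without it is either the same or zero. Correlated randomness is indispensable when the AVC is symmetrizable [4], [5]. In that case the jammer can pass a false codeword through a *symmetrizing channel* $T$ and use the output as its state sequence. The receiver then cannot tell the true codeword from the false one.

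Wiese, Nötzel and Boche [1] found the correlated random coding secrecy capacity of the AVWC. Their model has a striking asymmetry. The eavesdropper knows which code was drawn, and the jammer knows nothing about it. They point out that the attacks must therefore be assumed uncoordinated. We ask how much of this assumption is needed: *how many bits must the eavesdropper pass to the jammer before the capacity drops, and how many before it vanishes?*

We allow $n\rho$ bits, computed from the correlated randomness in any way the attackers like. To our knowledge, only the two ends of this scale have been treated. The case $\rho=0$ is that of [1]; see [8], [9] for semantic secrecy and [12] for the amount of randomness needed. For large $\rho$ the jammer effectively knows the code, and symmetrizability decides the matter [6], [7]. Other work informs the jammer about the transmitted codeword, as in [10]. The closest model is Langberg's partially oblivious channel [11]. It limits the jammer by the same kind of counting constraint, but the information concerns the codeword, and the result is a lower bound for weight-constrained binary errors.

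Our answer is simplest for an AVC. Let $I_{\rm sym}(P)$ be the least mutual information across a symmetrizing channel with input distribution $P$, and let $W_q$ be the channel averaged over the state distribution $q$. The capacity is

$$\max_P\Bigl[\min\bigl\{\min_q I(P,W_q),\;I_{\rm sym}(P)-\rho\bigr\}\Bigr]^+ .$$

Informally, a blindly chosen state sequence passes for a $T$-output of one of $2^{nR}$ codewords with probability $2^{-n(I(P,T)-R)}$, and the link gives the attackers $2^{n\rho}$ attempts. Ahlswede's dichotomy thus opens up into a continuous curve, which depends on how much information the symmetrizing channels carry. On the binary adder channel, half a bit per channel use can be leaked at no cost.

For symmetrizable AVWCs of positive capacity at $\rho=0$, we show that the capacity vanishes exactly from the least Shannon capacity of a symmetrizing channel onward. We determine the whole curve if the receiver is more capable than the eavesdropper, or if the receiver's channel matrices are affinely independent. Outside these two classes we do not know whether our bounds coincide.

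In the achievability proof, the sender privately selects one of polynomially many randomly permuted subcodes. The receiver identifies the subcode by pairwise comparisons, each of which estimates how much information about the rival subcode the jammer must have had. Random permutations come from Ahlswede's robustification technique [13], and pairwise comparisons from [5]. Control symbols hidden at random positions appear in [14]. Secrecy follows from a doubly exponential covering estimate, as in [1], [8]. The converse implements symmetrization over the link by rejection sampling [15], using a variance bound in the spirit of [16]. Its conclusion resembles Simmons' bound on impersonation attacks [17].

*Paper outline:* Section II fixes the notation. Section III states the coding problem and the main theorem, and Section IV draws its consequences. Section V constructs the comparison test. Sections VI and VII prove achievability and the converse, and Section VIII concludes. The remaining proofs are in the appendices.

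## II. Notation and Basic Definitions

All alphabets are finite and logarithms are to base 2. We write $[m]=\{1,\dots,m\}$ and $[x]^+=\max\{x,0\}$. The binary entropy is $h$, the $\ell_1$ norm is $\|\cdot\|$, and $\mathcal P(\mathcal A)$ is the set of distributions on $\mathcal A$. Mutual information is written $I(X\wedge Y)$ for random variables, $I(P,W)$ for an input distribution and a channel, and $I(\mu)$ for a joint distribution. A minimum or infimum over the empty set is $+\infty$.

Besides standard facts on types [18], we use three tools.

*Bounded differences* [19]. If a function $f$ of $m$ independent variables changes by at most $c$ when one variable changes, then $\mathbb P[|f-\mathbb Ef|>u]\le2\mathrm e^{-2u^2/(mc^2)}$. If a function of a uniform permutation of $n$ objects changes by at most $c$ under a transposition, the corresponding bound is $2\mathrm e^{-u^2/(2nc^2)}$.

*The Efron–Stein inequality* [20]. If $f^{(i)}$ arises from a function $f$ of independent variables by resampling the $i$-th one, then $\operatorname{Var}f\le\sum_i\mathbb E\bigl[([f-f^{(i)}]^+)^2\bigr]$.

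*Fan's minimax theorem* [21]. Let $f(x,y)$ be continuous in $x$ on a compact Hausdorff space. Suppose that every convex combination of two functions $f(x_1,\cdot),f(x_2,\cdot)$ is bounded below by some $f(x,\cdot)$, and that every convex combination of two functions $f(\cdot,y_1),f(\cdot,y_2)$ is bounded above by some $f(\cdot,y)$. Then $\min_x\sup_yf=\sup_y\min_xf$.

## III. Arbitrarily Varying Wiretap Channels with a Coordination Link

An AVWC consists of channels $W_s:\mathcal A\to\mathcal P(\mathcal B)$ to the receiver and $V_s:\mathcal A\to\mathcal P(\mathcal C)$ to the eavesdropper, for $s\in\mathcal S$. A state sequence $s^n$ selects the product channels $W^n_{s^n}$ and $V^n_{s^n}$. For $q\in\mathcal P(\mathcal S)$ put $W_q=\sum_sq(s)W_s$.

An *uncorrelated $(n,J_n)$-code* is a stochastic encoder $[J_n]\to\mathcal P(\mathcal A^n)$ together with a decoder $\mathcal B^n\to[J_n]$. A *correlated random code* is a finitely supported random variable $G$ whose values $\gamma$ index uncorrelated $(n,J_n)$-codes. The message $M$ is uniform and independent of $G$. For code $\gamma$ and state sequence $s^n$, let $e(\gamma,s^n)$ be the average error and let $\ell(\gamma,s^n)=I(M\wedge Z^n)$ be the leakage to the eavesdropper's output $Z^n$.

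The eavesdropper sees $G$ and sends one of $K$ signals to the jammer, who then selects $s^n$. Accordingly, a *$K$-strategy* is a map $\sigma:\operatorname{supp}G\to\mathcal S^n$ with at most $K$ values, and we set

$$e_K=\max_{\sigma}\mathbb E\,e(G,\sigma(G)).$$

Randomness of the attackers, shared or private, only produces mixtures of $K$-strategies.

**Definition 1.** Let $\rho\ge0$ and $K_n=\lfloor2^{n\rho}\rfloor$. A number $R\geq0$ is an *achievable mean secrecy rate at coordination rate $\rho$* if there are correlated random $(n,J_n)$-codes with

$$\liminf_{n\to\infty}\tfrac1n\log J_n\ge R,\qquad e_{K_n}\to0,\qquad\max_\sigma\mathbb E\,\ell(G,\sigma(G))\to0,$$

where $\sigma$ ranges over the $K_n$-strategies. It is an *achievable maximal secrecy rate* if moreover $\max_{\gamma,s^n}\ell(\gamma,s^n)\to0$. The suprema of these rates are $C^{\rm mean}(\rho)$ and $C^{\max}(\rho)$.

For $\rho=0$ these are the two capacities of [1].

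A pair $(T,T')$ of channels $\mathcal A\to\mathcal P(\mathcal S)$ is a *symmetrizing pair* if

$$\sum_sT(s|x')W_s(y|x)=\sum_sT'(s|x)W_s(y|x')\qquad\text{for all }x,x',y.\tag{1}$$

The set $\mathcal T_2$ of these pairs is compact, convex and invariant under exchanging $T$ and $T'$. The *symmetrizing channels* form the set $\mathcal T=\{T:(T,T)\in\mathcal T_2\}$, and the AVWC is *symmetrizable* if $\mathcal T\ne\emptyset$. Put

$$I_{\rm sym}(P)=\min_{T\in\mathcal T}I(P,T),\qquad\rho^*=\min_{T\in\mathcal T}\max_PI(P,T)=\max_PI_{\rm sym}(P).$$

The last equality is the minimax theorem. If $(T,T')\in\mathcal T_2$, then $(T+T')/2\in\mathcal T$, so by convexity

$$\max\{I(P,T),I(P,T')\}\ge I_{\rm sym}(P).\tag{2}$$

A *family of length $k$* is a triple $(Q,U,X^k)$ of finitely valued random variables with $X^k\in\mathcal A^k$. Let $Y_q^k$, $Z^k_{s^k}$ and $S_T^k$ be the outputs of $W_q^k$, $V^k_{s^k}$ and $T^k$ with input $X^k$. Define

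$$\Delta=\min_{q\in\mathcal P(\mathcal S)}I(U\wedge Y_q^k|Q)-\max_{s^k\in\mathcal S^k}I(U\wedge Z_{s^k}^k|Q).$$

The main theorem of [1] states that $C^{\rm mean}(0)=C^{\max}(0)=R_S^*$, where $R_S^*=\lim_k\frac1k\sup\Delta$ and the supremum is over families of length $k$ with constant $Q$.

Call an $\mathcal S^k$-valued random variable $\tilde S^k$ a *substitute* for $S_T^k$ if

$$\mathbb E[W^k_{\tilde S^k}\,|\,Q]=\mathbb E[W^k_{S_T^k}\,|\,Q]$$

as matrices. We measure the information needed to symmetrize a family in two ways:

$$\Lambda^+=\min_{(T,T')\in\mathcal T_2}\max\{I(Q\wedge S_T^k),I(Q\wedge S_{T'}^k)\},$$

$$\Lambda^-=\inf\max\{I(Q\wedge\tilde S^k),I(Q\wedge\tilde S'^k)\}.$$

The infimum is over $(T,T')\in\mathcal T_2$ and substitutes $\tilde S^k,\tilde S'^k$ for $S_T^k,S_{T'}^k$. Finally, let

$$R^\pm(\rho)=\sup\Bigl(\{0\}\cup\bigl\{\Delta/k:\ k\ge1,\ (Q,U,X^k)\text{ satisfies }\Lambda^\pm>k\rho\bigr\}\Bigr).$$

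**Theorem 1.** *For every AVWC and every $\rho\ge0$,*

$$R^-(\rho)\le C^{\max}(\rho)\le C^{\rm mean}(\rho)\le R^+(\rho).$$

*If the matrices $W_s$, $s\in\mathcal S$, are affinely independent, all four quantities are equal.*

**Remark 1.**

1. The second assertion follows from the first. Affinely independent stochastic matrices are linearly independent, and hence so are the $W^k_{s^k}$. A substitute then has the same joint distribution with $Q$ as $S^k_T$, so $\Lambda^-=\Lambda^+$.
2. Affine independence holds for any two distinct matrices. It also holds whenever the state is determined by the input and the receiver's output.
3. The variable $Q$ stands for the correlated randomness. It is conditioned on in $\Delta$ because receiver and eavesdropper know it. The constraint says that it must affect a symmetrizing state sequence by more bits than the link can carry.

## IV. Discussion of Theorem 1

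In this section $C(\rho)$ stands for either capacity.

### A. The critical coordination rate

The two bounds of Theorem 1 always vanish at the same point.

**Theorem 2.** *If the AVWC is not symmetrizable, then $C(\rho)=R_S^*$ for all $\rho$. If it is symmetrizable, then $C(\rho)=0$ for $\rho\ge\rho^*$, and*

$$\Bigl(1-\frac\rho{\rho^*}\Bigr)R_S^*\le C(\rho)\le\min\{R_S^*,\ \rho^*-\rho\}\qquad\text{for }\rho<\rho^*.$$

*In particular, if $R_S^*>0$, then $C(\rho)>0$ if and only if $\rho<\rho^*$.*

*Proof:* See Appendix A. ∎

The first assertion is the known behaviour of non-symmetrizable channels [6]. For symmetrizable ones, note that $\rho^*$ does not depend on the eavesdropper's channel.

### B. Multi-letter vs. single-letter

We call the receiver *more capable* if $I(P,W_q)\ge I(P,V_s)$ for all $P$, $q$ and $s$. This holds for the strongly degraded AVWCs of [23], [1]. No best channel to the eavesdropper is required.

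**Theorem 3.** *If the receiver is more capable, then $R^-(\rho)=R^+(\rho)$ and*

$$C(\rho)=\sup_{(Q,X)}\Bigl[\min\bigl\{\min_qI(X\wedge Y_q|Q),\ I_{\rm sym}(P_X)-\rho\bigr\}-\max_sI(X\wedge Z_s|Q)\Bigr]^+,\tag{3}$$

*where $Q$ is finitely valued and $X$ takes values in $\mathcal A$. For every AVWC, the right-hand side is a lower bound on $R^-(\rho)$.*

*Proof:* See Appendix B. ∎

If the eavesdropper's output is constant, the last term of (3) vanishes, and by concavity $Q$ can be dropped.

**Corollary 1.** *For every AVC, the capacity against a jammer who learns $n\rho$ bits about the correlated randomness is*

$$\max_P\Bigl[\min\bigl\{\min_qI(P,W_q),\ I_{\rm sym}(P)-\rho\bigr\}\Bigr]^+.$$

For a symmetrizable AVC this function is concave on $[0,\rho^*]$. If $C(0)>0$, it equals $C(0)$ exactly for $\rho\le\max_PI_{\rm sym}(P)-C(0)$, the maximum being over the inputs that attain $C(0)$.

**Example.** Let $y=x+s$ over the integers, with $x,s\in\{0,1\}$. Equation (1) forces $T$ to be the identity, so $I_{\rm sym}(P)=H(P)$ and $\rho^*=1$. Without an eavesdropper,

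$$C(\rho)=\min\{\tfrac12,\,1-\rho\},\qquad0\le\rho\le1.$$

Now add an eavesdropper behind a binary symmetric channel with crossover probability $p\in[\frac14,\frac12]$. Mapping $y=0$ to $0$, $y=2$ to $1$, and $y=1$ to $1$ with probability $q(0)$ turns $W_q$ into a binary symmetric channel with crossover probability $q(0)q(1)\le p$. So Theorem 3 applies.

Write $H(X|Q)=h(a)$ with $a\le\frac12$, and put $a*p=a(1-p)+(1-a)p$. Taking $q$ uniform and using Mrs. Gerber's lemma [22], we bound the bracket in (3) by

$$\min\{h(a)/2,\,1-\rho\}+h(p)-h(a*p).$$

Equality holds if $Q$ is a uniform bit and $X$ differs from it with probability $a$, since the uniform $q$ is then worst by symmetry and convexity. The function $h(a)/2-h(a*p)$ is concave by degradedness, and it is symmetric about $\frac12$. Hence for $0\le\rho\le1$

$$C(\rho)=\tfrac12h(a)+h(p)-h(a*p),\qquad\text{where }h(a)=\min\{1,\,2-2\rho\}.$$

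### C. The amount of correlated randomness

For $\rho=0$, a bounded number of codes suffices for any fixed error [12]. With a link, it suffices to have a bounded number of codes per signal of the eavesdropper.

**Theorem 4.** *Let $0<R<R^-(\rho)$ and $\lambda>0$. There is a constant $L'$ such that, for all large $n$, there are correlated random codes with $J_n\ge2^{nR}$,*

$$|\operatorname{supp}G|\le L'K_n,\qquad e_{K_n}\le\lambda,\qquad\max_{\gamma,s^n}\ell(\gamma,s^n)\to0.$$

*Conversely, on a symmetrizable AVWC, every code with $J_n\geq2$ has $e_K\ge\frac14\min\{1,K/|\operatorname{supp}G|\}$.*

The first part is proved in Section VI-A. For the second, every uncorrelated code with at least two messages has a state sequence causing error at least $\frac14$ [4], and the attackers apply these sequences to the $K$ most probable values of $G$.

## V. The Comparison Test

Fix a family with $\Lambda^->k\rho$, a rate $0<R<\Delta/k$, and numbers $\rho<\rho_1<\rho_2$ with $k\rho_2<\Lambda^-$.

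### A. Test letters

We first modify the family. With probability $\theta>0$, let $U$ be constant and let $Q=X^k$ be uniform on $\mathcal A^k$, regarded as a set of new letters of $Q$. With probability $1-\theta$, use the old family.

This multiplies $\Delta$ by $1-\theta$. Conditioned on the old letters, a substitute for the new family is one for the old family. So the new $\Lambda^-$ is at least $1-\theta$ times the old one. We choose $\theta$ so small that $kR<\Delta$ and $k\rho_2<\Lambda^-$ remain true.

Let $\mathcal Q\supset\mathcal A^k$ be the support of $Q$, and put $\vartheta=\theta/|\mathcal A|$. For $t\in\mathcal Q$ and $i\in[k]$, the *label* of $(t,i)$ is $t_i$ if $t\in\mathcal A^k$, and a blank otherwise. For $\mu\in\mathcal P(\mathcal Q\times\mathcal S^k)$ and $a\in\mathcal A$, let

$$\mu^*(a,s)=\frac1k\sum_{i=1}^k\mu\{(t,s^k):(t,i)\text{ has label }a,\ s_i=s\}.$$

Define two vectors indexed by $\mathcal Q\times\mathcal A^k\times\mathcal B^k$:

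$$\Phi_1(\mu)(t,a^k,y^k)=\vartheta^k\sum_{s^k}\mu(t,s^k)W^k_{s^k}(y^k|a^k),$$

$$\Phi_2(\mu)(t,a^k,y^k)=\sum_{x^k}P_{QX^k}(t,x^k)\prod_{i=1}^k\sum_s\mu^*(a_i,s)W_s(y_i|x_i).$$

Put $\Psi=(\Phi_1,\Phi_2)$. Let $\mathcal M$ be the compact set of those $\mu$ with first marginal $P_Q$ and $I(\mu)\le k\rho_2$.

**Lemma 1.** *There are no $\mu,\mu'\in\mathcal M$ with $\Phi_1(\mu)=\Phi_2(\mu')$ and $\Phi_1(\mu')=\Phi_2(\mu)$.*

*Proof:* Suppose there are. Then $T(s|a)=\mu^*(a,s)/\vartheta$ and $T'(s|a)=\mu'^*(a,s)/\vartheta$ are channels, and the first equation reads

$$\sum_{s^k}\mu(s^k|t)W^k_{s^k}(y^k|a^k)=\sum_{x^k}P_{X^k|Q}(x^k|t)\prod_i\sum_sT'(s|a_i)W_s(y_i|x_i).\tag{4}$$

Take $t\in\mathcal A^k$, so that $x^k=t$, and sum over all outputs except the $i$-th. Then average over all pairs $(t,i)$ with label $x$. All test letters are equally likely, so the result is

$$\sum_sT(s|x)W_s(y|a)=\sum_sT'(s|a)W_s(y|x).$$

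Thus $(T,T')\in\mathcal T_2$. Inserting this identity in (4) shows that $\mu$ is the joint distribution of $Q$ and a substitute for $S_T^k$. By the second equation, the same holds for $\mu'$ and $S^k_{T'}$. Hence $\Lambda^-\le k\rho_2$, a contradiction. ∎

By compactness there is an $\eta>0$ such that $\Psi(\mathcal M)$ has distance more than $4\eta$ from its image under exchange of the two components. Distances between such vectors are taken in the maximum norm.

### B. The test

Let $n=mk$, and fix sequences $t^m\in\mathcal Q^m$ whose types converge to $P_Q$. An *arrangement* is a bijection $\pi:[m]\times[k]\to[n]$. It divides every sequence $w^n$ into blocks $w^\pi_b=(w_{\pi(b,1)},\dots,w_{\pi(b,k)})$. It also gives position $\pi(b,i)$ the label of $(t_b,i)$, which we call its $\pi$-label.

Let $\mu_{\pi,s^n}$ be the type of the pairs $(t_b,s_b^\pi)$, $b\in[m]$. For an output sequence $y^n$, let $F(\pi,\pi',y^n)(t,a^k,y^k)$ be the fraction of $b\in[m]$ for which $t_b=t$, the $b$-th $\pi$-block has $\pi'$-labels $a^k$, and $y_b^\pi=y^k$.

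We say that $\pi$ *beats* $\pi'$ on $y^n$ if

$$\bigl(F(\pi',\pi,y^n),\,F(\pi,\pi',y^n)\bigr)\tag{5}$$

lies within $2\eta$ of $\Psi(\mathcal M)$. By the choice of $\eta$, two arrangements never beat each other.

## VI. Achievability Part of the Proof of Theorem 1

### A. Reduction

We keep the family and the parameters of Section V and prove the following statement, which does not mention the link.

**Proposition 1.** *There are a constant $L$ and a sequence $\epsilon_n\to0$ such that, for all large $n=mk$, there are $\lceil2^{n\rho_1}\rceil$ uncorrelated codes with $J_n\ge2^{(n+k)R}$ and the following properties. For every $s^n$, all the codes satisfy $\ell(\gamma,s^n)\le\epsilon_n$, and all but at most $L$ of them satisfy $e(\gamma,s^n)\le\epsilon_n$.*

Other blocklengths are handled by appending fewer than $k$ fixed inputs, whose outputs the receiver ignores. If $G$ is uniform on $N'$ of these codes, then $e_K\le\epsilon_n+LK/N'$, because a $K$-strategy uses at most $K$ state sequences. Taking all the codes gives $C^{\max}(\rho)\ge R$, and hence $C^{\max}(\rho)\ge R^-(\rho)$. Taking $N'=\lceil2L/\lambda\rceil K_n$ gives the first part of Theorem 4.

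### B. Random subcodes

Write $\Delta=I_B-I_E$ for the two terms in its definition. Choose $\delta>0$ with $kR+6\delta<\Delta$, and put

$$J_n=\lceil2^{m(kR+\delta)}\rceil,\qquad L_n=\lceil2^{m(I_E+2\delta)}\rceil.$$

A *random subcode* consists of a uniformly random arrangement $\pi$ and, independently, i.i.d. words $u^m_{jl}$, $j\in[J_n]$, $l\in[L_n]$, with distribution $\prod_bP_{U|Q}(\cdot|t_b)$.

To send $j$, the encoder draws $l$ uniformly. It then draws the input blocks $X_b^\pi$ independently from $P_{X^k|QU}(\cdot|t_b,u_{jl,b})$. The decoder looks for a unique $(j,l)$ such that the empirical conditional mutual information of $u^m_{jl}$ and $(y_b^\pi)_{b\in[m]}$ given $t^m$ is at least $I_B-\delta$.

**Lemma 2.** *There are $\beta,\tau,c>0$ such that the following holds for all large $n$ and every $s^n$.*

1. *For every $v>0$, $\mathbb P[I(\mu_{\pi,s^n})>v]\le(m+1)^c2^{-mv}$.*
2. *The expected average error of the subcode under $s^n$ is at most $2^{-2\beta n}$.*
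3. *Fix any arrangement $\pi'$. If the subcode is used under $s^n$, then (5) is farther than $\eta$ from $\Psi(\mu_{\pi',s^n})$ with probability at most $2^{-2\beta n}$. The probability is over the subcode, the message, the encoder and the channel.*
4. *Given any $\pi$ with $I(\mu_{\pi,s^n})\le\tau$, the leakage of the subcode under $s^n$ exceeds $2^{-\beta n}$ with probability at most $2J_n\mathrm e^{-\sqrt{L_n}/2}$.*

The proof is in Appendix C. We may decrease $\beta$, and we assume $2\beta<\min\{\tau/k,\rho_2-\rho_1\}$.

### C. Synthesis of reliability and secrecy

Let $N=n^2$. For every $\gamma\le\lceil2^{n\rho_1}\rceil$ and $r\in[N]$, draw an independent subcode with arrangement $\pi_{\gamma r}$. In code $\gamma$, the sender privately draws $r$ uniformly and uses subcode $r$. The receiver looks for an index whose arrangement beats the other $N-1$. There is at most one such index, and the receiver applies its decoder.

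Fix $s^n$. Call $\gamma$ *exposed* if $I(\mu_{\pi_{\gamma r},s^n})>k\rho_2$ for some $r$. These events are independent, and by Lemma 2.1 their probabilities sum to at most $2^{-\beta n}$. So the probability that $L$ or more codes are exposed is at most $2^{-\beta nL}$.

Now fix $\gamma$ as well. For $r\neq r'$, let $\zeta_{rr'}$ be the conditional probability, given all subcodes, of the deviation in Lemma 2.3 when subcode $r$ is used and $\pi'=\pi_{\gamma r'}$. It depends only on subcodes $r$ and $r'$. Call $r$ *bad* if one of the following holds:

- (a) the average error of subcode $r$ under $s^n$ exceeds $2^{-\beta n}$;
- (b) $I(\mu_{\pi_{\gamma r},s^n})>\tau$;
- (c) $\zeta_{rr'}>2^{-\beta n}$ for some $r'<r$;
- (d) $\zeta_{rr'}>2^{-\beta n}$ for some $r'>r$.

Each of (a), (b) and (c) is determined by the subcodes with index at most $r$. By Lemma 2 and Markov's inequality, each has probability at most $N2^{-\beta n}$ conditionally on the subcodes with smaller index. The same is true of (d) with the order reversed. Successive conditioning shows that $L$ given indices are all bad for the same given reason with probability at most $(N2^{-\beta n})^L$. Hence $4L$ or more indices are bad with probability at most $4(N^22^{-\beta n})^L$.

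Choose $L$ with $\beta L>\rho_1+\log|\mathcal S|$. The bound in Lemma 2.4 is doubly exponentially small. By the union bound, for large $n$ there is a realization such that, for every $s^n$:

- fewer than $L$ codes are exposed;
- every code has fewer than $4L$ bad indices;
- every subcode whose index is not bad leaks at most $2^{-\beta n}$.

*Reliability.* Suppose $\gamma$ is not exposed. Every $\mu_{\pi_{\gamma r'},s^n}$ has mutual information at most $k\rho_2$, and its first marginal is the type of $t^m$. By compactness, once $n$ is large, every such distribution is mapped by $\Psi$ to within $\eta$ of $\Psi(\mathcal M)$. So if the sender's index is not bad, its arrangement beats all others and the message is decoded correctly, except with probability $N2^{-\beta n}$. Thus

$$e(\gamma,s^n)\le4L/N+N2^{-\beta n}.$$

*Secrecy.* The index $r$ is independent of $M$, so revealing it can only increase the leakage. For every $\gamma$, exposed or not,

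$$\ell(\gamma,s^n)\le(4L/N)\log J_n+2^{-\beta n}.$$

Both bounds tend to zero, which proves Proposition 1. ∎

## VII. The Converse

We start with an elementary inequality. For a family of length $k$, let $\bar P=\frac1k\sum_iP_{X_i}$.

**Lemma 3.** *If $(T,T')\in\mathcal T_2$, then some $W_q$ is a degraded version of $T$. Consequently, every family satisfies $I(U\wedge S_T^k|Q)\ge\min_qI(U\wedge Y_q^k|Q)$ and*

$$I(Q\wedge S_T^k)+\Delta\le kI(\bar P,T).$$

*Proof:* Fix $a\in\mathcal A$. By (1), $T$ followed by the channel $s\mapsto W_s(\cdot|a)$ is $W_q$ with $q=T'(\cdot|a)$. Data processing gives the first inequality. The second follows because $I(QU\wedge S_T^k)\le I(X^k\wedge S_T^k)\le kI(\bar P,T)$. ∎

Now let $R>0$ be an achievable mean secrecy rate at coordination rate $\rho$. Fix a corresponding sequence of codes, write $K=K_n$, and let $X^n$ be the channel input. For a channel $T$ define

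$$\iota_T(\gamma,s^n)=\log\frac{P_{S_T^n|G}(s^n|\gamma)}{P_{S_T^n}(s^n)},\qquad D_T(\gamma)=\mathbb E[\iota_T(G,S^n_T)\,|\,G=\gamma].$$

**Lemma 4.** *If $\rho>3\varepsilon>0$ and $(T,T')\in\mathcal T_2$, then*

$$\mathbb P\bigl[\max\{D_T(G),D_{T'}(G)\}\le n(\rho-3\varepsilon)\bigr]\to0.$$

*Proof:* Let $\kappa=2^{n(\rho-\varepsilon)}$, so that $\kappa\le K$ for large $n$. Call $s^n$ *$T$-cheap* for $\gamma$ if $\iota_T(\gamma,s^n)\le\log\kappa$.

*Step 1: cheap sequences can be sent over the link.* The attackers share $K$ independent samples from $P_{S_T^n}$. The eavesdropper inspects them in order. It accepts a cheap sample $s^n$ with probability $2^{\iota_T(\gamma,s^n)}/\kappa$ and rejects the others. It sends the number of the first accepted sample, or 1 if there is none.

Each trial ends in acceptance with probability at most $1/\kappa$. So a cheap $s^n$ is used with probability at least

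$$\sum_{l=0}^{K-1}(1-1/\kappa)^l\,\frac{P_{S^n_T|G}(s^n|\gamma)}\kappa\ \ge\ \tfrac12P_{S^n_T|G}(s^n|\gamma).$$

This attack is a mixture of $K$-strategies. Therefore

$$\mathbb E\bigl[e(G,S_T^n)\,\mathbf 1\{S_T^n\text{ is $T$-cheap for }G\}\bigr]\le2e_K,\tag{6}$$

and the same holds for $T'$.

*Step 2: symmetrization.* Given $G$, let $(M,X^n)$ and $(M',X'^n)$ be independent copies of the message and the channel input. Let $S^n$ be the output of $T^n$ with input $X'^n$, and let $Y^n$ be the output of $W^n_{S^n}$ with input $X^n$.

By (1), we can adjoin a sequence $S'^n$ such that $S'^n$ is the output of $T'^n$ with input $X^n$, and the same $Y^n$ is the output of $W^n_{S'^n}$ with input $X'^n$. If $M\ne M'$, the decoder's output differs from one of them. Applying (6) to both descriptions of $Y^n$ gives

$$\mathbb P[S^n\text{ is $T$-cheap and }S'^n\text{ is $T'$-cheap}]\le4e_K+1/J_n.\tag{7}$$

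*Step 3: a variance bound.* Consider any input $X^n$ of $T^n$, with output $S^n$, and put $f=\log P_{S^n}(S^n)$. Let $S^{\setminus i}$ be $S^n$ without its $i$-th letter. Resample that letter as $S_i^\circ\sim T(\cdot|X_i)$. The probability of the old sequence is at most $P(S^{\setminus i})$. The probability of the new one is at least $P(S^{\setminus i})P(X_i|S^{\setminus i})T(S_i^\circ|X_i)$. Thus

$$[f-f^{(i)}]^+\le-\log P(X_i|S^{\setminus i})-\log T(S_i^\circ|X_i).$$

Both terms have bounded second moments, since $\sum_ap(a)\log^2p(a)$ is bounded on a fixed alphabet. The Efron–Stein inequality, applied conditionally on $X^n$, gives $\mathbb E\operatorname{Var}(f|X^n)\le c_1n$, where $c_1$ depends only on the alphabets.

We apply this to the numerator of $\iota_T$ for each $\gamma$, and to its denominator. With $d_T(G,X^n)=\mathbb E[\iota_T(G,S_T^n)|G,X^n]$ we obtain

$$\mathbb P[\iota_T(G,S_T^n)>d_T(G,X^n)+n\varepsilon]\le\frac{4c_1}{n\varepsilon^2}.\tag{8}$$

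*Step 4: conclusion.* Since $x\log(1/x)<1$, the negative part of $\iota_T$ has expectation at most 1 given $G$. Hence $\mathbb E[\,[d_T]^+\,|\,G=\gamma]\le D_T(\gamma)+1$. If $D_T(\gamma)\le n(\rho-3\varepsilon)$, Markov's inequality yields, for large $n$,

$$\mathbb P[d_T(G,X^n)\le n(\rho-2\varepsilon)\,|\,G=\gamma]\ge\alpha:=\frac\varepsilon{2\rho}.$$

The same holds for $T'$. Let $p_n$ be the probability in the lemma. As $X^n$ and $X'^n$ are independent given $G$, both $d_T(G,X'^n)$ and $d_{T'}(G,X^n)$ are at most $n(\rho-2\varepsilon)$ with probability at least $\alpha^2p_n$. By (7) and (8),

$$\alpha^2p_n\le4e_K+\frac1{J_n}+\frac{8c_1}{n\varepsilon^2}\to0.\qquad∎$$

We next show that for every $\varepsilon>0$ and all large $n$ there is a family of length $n$ with

$$\Delta\ge n(R-\varepsilon),\qquad\Lambda^+\ge n(\rho-4\varepsilon).\tag{9}$$

Choose $0<\delta'\le\frac12$ with $h(\delta')+\delta'\log|\mathcal S|\le\varepsilon/2$. Choose a finite set $\mathcal N\subset\mathcal T_2$ that approximates every pair in $\mathcal T_2$ to within $\delta'$ in each row. If $\rho\le4\varepsilon$ or $\mathcal T_2=\emptyset$, the second inequality in (9) is trivial, and we take $\mathcal N=\emptyset$ instead.

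By Lemma 4, with probability at least $\frac12$, every pair in $\mathcal N$ has a component $T$ with $D_T(G)>n(\rho-3\varepsilon)$. So there is a set $\Gamma$ of probability at least $c_0=2^{-|\mathcal N|-1}$ on which these components can be chosen independently of $\gamma$. Let $(Q,U,X^n)$ be $(G,M,X^n)$ conditioned on $G\in\Gamma$.

Conditioning increases the distribution of $S_T^n$ by a factor of at most $1/c_0$. So the chosen components satisfy

$$I(Q\wedge S_T^n)\ge n(\rho-3\varepsilon)-\log(1/c_0).$$

If two channels are $\delta'$-close, their outputs can be coupled to differ with probability at most $\delta'$ in each letter. Each output sequence then has conditional entropy at most $n\varepsilon/2$ given the other. This proves the second inequality in (9).

Constant maps are $K$-strategies, and the error over $W_q^n$ is an average of errors under fixed state sequences. Fano's inequality therefore gives

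$$\Delta\ge(1-e_K/c_0)\log J_n-1-\frac1{c_0}\max_{s^n}\mathbb E\,\ell(G,s^n),$$

which proves the first inequality in (9).

It remains to restore the strict constraint. Fix $\theta>0$, and take $\varepsilon$ so small that $\theta(R-5\varepsilon)>4\varepsilon$. Append $j=\lceil\theta n\rceil$ independent inputs with distribution $\bar P$, and include them in $Q$. This leaves $\Delta$ unchanged and adds $jI(\bar P,T)$ to $I(Q\wedge S_T^n)$. By Lemma 3 and (9), the new family has

$$\Lambda^+\ge(n+j)(\rho-4\varepsilon)+j(R-\varepsilon)>(n+j)\rho.$$

Hence $R^+(\rho)\ge(R-\varepsilon)/(1+\theta)$. Letting $\varepsilon\to0$ and then $\theta\to0$ completes the proof of Theorem 1. ∎

## VIII. Discussion

Correlated random coding does not require the two attacks to be uncoordinated. On a symmetrizable AVWC with $R_S^*>0$, it tolerates every coordination rate below the least capacity of a symmetrizing channel, and no other. For AVCs and for AVWCs with a more capable receiver, the whole trade-off is single-letter. For affinely independent matrices it has a multi-letter description.

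We have not determined the capacity for $0<\rho<\rho^*$ when the matrices are affinely dependent and the receiver is not more capable. The obstacle is Step 3 of Lemma 4, which uses that the state letters are independent given the codeword. A substitute need not have this property. Our link also carries information about the correlated randomness only. Letting it carry the eavesdropper's channel observations leads to a different problem.

## Appendix A: Proof of Theorem 2

Constant maps are strategies, so $C(\rho)\le C(0)=R_S^*$. If the AVWC is not symmetrizable, then $\Lambda^-=\infty$ for every family, and $R^-(\rho)\ge R_S^*$.

Suppose it is symmetrizable. If $\Lambda^+>k\rho$ and $T\in\mathcal T$, Lemma 3 gives $\rho+\Delta/k<\max_PI(P,T)$. Hence $R^+(\rho)\le[\rho^*-\rho]^+$.

For the lower bound, let $\rho<\rho^*$. Take families of length $k\to\infty$ with constant $Q$ and $\Delta/k\to R_S^*$. Append $j$ independent inputs whose distribution $P$ maximizes $I_{\rm sym}$, and let $Q$ consist of these inputs. This leaves $\Delta$ unchanged.

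Let $(T,T')\in\mathcal T_2$, and let $\tilde S^{k+j}$ be a substitute for $S_T^{k+j}$. Define $\tilde T$ as the average of $P_{\tilde S_i|X_i}$ over the appended positions, with $\tilde T=T$ outside the support of $P$. Independence of the appended inputs and convexity give

$$I(Q\wedge\tilde S^{k+j})\ge\sum_{i>k}I(X_i\wedge\tilde S_i)\ge jI(P,\tilde T).$$

Marginalizing the definition of a substitute shows $W_{\tilde T(\cdot|x)}=W_{T(\cdot|x)}$ for all $x$. Define $\tilde T'$ in the same way from a substitute for $S_{T'}^{k+j}$. Then $(\tilde T,\tilde T')\in\mathcal T_2$, so (2) gives $\Lambda^-\ge j\rho^*$.

Choose the least $j$ with $j\rho^*>(k+j)\rho$. Then $k/(k+j)\to1-\rho/\rho^*$, and Theorem 1 gives the claim. ∎

## Appendix B: Proof of Theorem 3

### 1) The right-hand side of (3) is at most $R^-(\rho)$

Fix $(Q,X)$ and

$$0<R_1<\min\{\min_qI(X\wedge Y_q|Q),\ I_{\rm sym}(P_X)-\rho\}.$$

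Draw $Q^k$ i.i.d. from $P_Q$. Given $Q^k$, draw $\lceil2^{kR_1}\rceil$ independent codewords from $P_{X|Q}^k$. Let $Q'$ consist of $Q^k$ and this codebook, let $U$ be an independent uniform index, and let $X^k$ be codeword number $U$.

By the random coding theorem, $U$ can be decoded from $(Q',Y_q^k)$ with error at most $\epsilon_k$, and also with any one output letter deleted. Here $\epsilon_k\to0$ uniformly in $q$. Moreover,

$$I(U\wedge Z^k_{s^k}|Q')\le\sum_iI(X\wedge Z_{s_i}|Q).$$

So the family $(Q',U,X^k)$ has $\Delta/k\ge R_1-\max_sI(X\wedge Z_s|Q)-o(1)$. It suffices to show

$$\liminf_{k\to\infty}\Lambda^-/k\ge I_{\rm sym}(P_X)-R_1,\tag{10}$$

because the right-hand side exceeds $\rho$.

Let $(T,T')\in\mathcal T_2$, and let $\tilde S^k$ be a substitute for $S_T^k$. Let $A^k$ be uniform on $\mathcal A^k$ and independent of everything else. We compare two experiments. In the first, $Y^k$ is the output of $W^k_{\tilde S^k}$ with input $A^k$. In the second, it is the output of $W^k_{S_T^k}$ with input $A^k$. The triple $(Q',A^k,Y^k)$ has the same distribution in both.

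By (1), in the second experiment $Y^k$ is also the output of $W_q^k$ with input $X^k$, where $q$ is the average of the rows of $T'$. Let $\hat U$ be the index decoded from $(Q',Y^k)$, and let $\hat X_i$ be the $i$-th letter of its codeword. Let $\check X_i$ be the $i$-th letter of the codeword decoded without $Y_i$. In the second experiment $\mathbb P[\check X_i\ne X_i]\le\epsilon_k$. In both experiments $\mathbb P[\check X_i\ne\hat X_i]\le2\epsilon_k$.

In the first experiment, $A_i$ is independent of $(\check X_i,\tilde S_i)$. Given these three variables, $Y_i$ has distribution $W_{\tilde S_i}(\cdot|A_i)$. Let $\nu_i$ be the distribution of $(\hat X_i,\tilde S_i)$. Computing the distribution of $(\check X_i,A_i,Y_i)$ in both experiments gives

$$\sum_s\nu_i(x,s)W_s(y|a)=P_X(x)\sum_sT(s|x)W_s(y|a)+O(\epsilon_k)\quad\text{for all }x,a,y.\tag{11}$$

The implied constant depends only on $|\mathcal A|$.

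Under $P_{Q'}$, every fixed codeword has distribution $P_X^k$. Write $I(Q'\wedge\tilde S^k\hat U)$ as the average of $D(P_{Q'|\tilde S^k=s^k,\hat U=u}\|P_{Q'})$, and in each term retain only codeword $u$. Superadditivity of divergence from a product measure, followed by convexity, yields

$$I(Q'\wedge\tilde S^k)+\log\lceil2^{kR_1}\rceil\ \ge\ I(Q'\wedge\tilde S^k\hat U)\ \ge\ \sum_iI(\nu_i).$$

So some $\nu=\nu_i$ satisfies (11) and $I(\nu)\le\frac1kI(Q'\wedge\tilde S^k)+R_1+o(1)$. A substitute for $S_{T'}^k$ yields a distribution $\nu'$ in the same way.

If (10) failed, we could pass to a subsequence along which $(T,T',\nu,\nu')$ converges and both limits $I(\nu),I(\nu')$ are less than $I_{\rm sym}(P_X)$. By (11), the limit distributions have the form $P_X(x)\tilde T(s|x)$ and $P_X(x)\tilde T'(s|x)$ with $(\tilde T,\tilde T')\in\mathcal T_2$. Outside the support of $P_X$ we use the rows of the limits of $T$ and $T'$. This contradicts (2).

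### 2) For a more capable receiver, $R^+(\rho)$ is at most the right-hand side of (3)

Take a family with $\Lambda^+>k\rho$. Fix $q,w\in\mathcal P(\mathcal S)$ and $T\in\mathcal T$. Let $Z^k$ be the output of the memoryless channel that draws $s$ from $w$ and outputs $s$ together with the output of $V_s$. Then

$$I(U\wedge Z^k|Q)\le\max_{s^k}I(U\wedge Z_{s^k}^k|Q).$$

Both $W_q$ and, by Lemma 3, $T$ are more capable than this channel.

Let $Y^k$ be the output of a memoryless channel, conditionally independent of $Z^k$ given $X^k$. For $D=Q$ or $D=(Q,U)$, put $D_i=(D,Y^{i-1},Z_{i+1}^k)$. Telescoping the entropies $H(Y^i,Z_{i+1}^k|D)$ gives the Csiszár–Körner identity

$$I(X^k\wedge Y^k|D)-I(X^k\wedge Z^k|D)=\sum_i\bigl[I(X_i\wedge Y_i|D_i)-I(X_i\wedge Z_i|D_i)\bigr].\tag{12}$$

For $D=(Q,U)$ and $Y^k=Y_q^k$ or $Y^k=S_T^k$, all summands are nonnegative. Together with Lemma 3 and $I(Q\wedge S_T^k)>k\rho$, this gives

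$$\Delta\le I(X^k\wedge Y_q^k|Q)-I(X^k\wedge Z^k|Q),$$

$$\Delta+k\rho\le I(X^k\wedge S_T^k)-I(X^k\wedge Z^k|Q).$$

Now take $D=Q$ and $Y^k=Y_q^k$. Let $i$ be uniform on $[k]$, and put $\bar Q=(i,D_i)$ and $\bar X=X_i$. Apply (12) to the first inequality. In the second, use $I(X^k\wedge S_T^k)\le kI(P_{\bar X},T)$ and $I(X^k\wedge Z^k|Q)\ge\sum_iI(X_i\wedge Z_i|D_i)$. For every $\lambda\in[0,1]$ we obtain

$$\frac\Delta k\le\lambda I(\bar X\wedge\bar Y_q|\bar Q)+(1-\lambda)\bigl(I(P_{\bar X},T)-\rho\bigr)-\sum_sw(s)I(\bar X\wedge\bar Z_s|\bar Q).$$

Denote the right-hand side by $f$. We have shown $\Delta/k\le\min_{(\lambda,q,T,w)}\sup_{(\bar Q,\bar X)}f$.

The parameter set is compact, and $f$ is continuous on it. It is convex as a function of $(\lambda q,(1-\lambda)T,w)$, since mutual information is convex in the channel. Mixing two pairs $(\bar Q,\bar X)$ and recording the choice in $\bar Q$ gives at least the average value of $f$, since $I(\cdot,T)$ is concave. Fan's theorem therefore allows us to exchange minimum and supremum, and the minimum of $f$ is the bracket in (3).

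If $\mathcal T=\emptyset$, the same argument applies with $\lambda=1$ and without $T$. ∎

## Appendix C: Proof of Lemma 2

*Part 1.* Given the collection of $\pi$-blocks, their numbering is uniformly random. So we may regard the state blocks as fixed and $t^m$ as uniform on its type class. A joint type $\mu$ then has probability at most $(m+1)^{|\mathcal Q|}2^{-mI(\mu)}$, and there are polynomially many joint types.

*Part 2.* First let the states be i.i.d. with distribution $q$, so that the channel is $W_q^n$. By Hoeffding's inequality and uniform continuity, the transmitted word misses the threshold $I_B-\delta$ with exponentially small probability, uniformly in $q$. Any other word reaches it with probability at most $2^{-m(I_B-\delta)}$ times a polynomial in $m$. Since $J_nL_n\le2^{m(I_B-2\delta)}$ for large $m$, the expected error is exponentially small, uniformly in $q$.

Now let $s^n$ have type $q$. The sequence of blocks $(s_b^\pi)_b$ is uniform on the type class of $q$, and this distribution is at most $(n+1)^{|\mathcal S|}q^n$. So the expected error grows by at most a polynomial factor.

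*Part 3.* Put $\mu=\mu_{\pi',s^n}$. Averaged over the codebook and given $\pi$, the input blocks are independent with distributions $P_{X^k|Q}(\cdot|t_b)$. All error terms below are uniform in $s^n$ and $\pi'$.

Consider a fixed $\pi'$-block. Its $\pi$-labels are a sample of size $k$, without replacement, from the labels of $[m]\times[k]$. They equal a given $a^k\in\mathcal A^k$ with probability $\vartheta^k+o(1)$. When they do, the inputs at these positions are $a^k$. Hence

$$\mathbb EF(\pi',\pi,Y^n)=\Phi_1(\mu)+o(1).$$

Consider next a fixed $\pi$-block. Its positions are a uniform sample of size $k$ from $[n]$, independent of its inputs. Among all $n$ positions, the fraction with $\pi'$-label $a$ and state $s$ is $\mu^*(a,s)$. Hence

$$\mathbb EF(\pi,\pi',Y^n)=\Phi_2(\mu)+o(1).$$

Given $\pi$, each coordinate of (5) is a function of the $m$ independent output blocks $Y_b^\pi$, and one block changes it by at most $k/m$. Its conditional expectation given $\pi$ is an average over blocks. A transposition affects at most two terms of this average, and so changes it by at most $2/m$. The two bounded differences inequalities show that a deviation of $\eta$ has exponentially small probability.

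*Part 4.* By Pinsker's inequality, $\mu=\mu_{\pi,s^n}$ is close to the product of its marginals when $I(\mu)$ is small. So there is a $\tau>0$ such that, for large $m$, $I(\mu)\le\tau$ implies

$$\sum_{t,s^k}\mu(t,s^k)\,I(U\wedge Z_{s^k}^k|Q=t)\le I_E+\delta.$$

Fix such a $\pi$. The channel $\tilde V$ from $u^m$ to the eavesdropper is a product over blocks. Let $\Theta$ be its output distribution for a random word, and let $\Theta_j=L_n^{-1}\sum_l\tilde V(\cdot|u_{jl}^m)$ be the output distribution for message $j$.

The information density $\iota=\log(\tilde V/\Theta)$ is a sum of $m$ independent bounded terms, with mean at most $m(I_E+\delta)$. Put $\kappa=2^{m(I_E+3\delta/2)}$, and split $\tilde V$ according to whether $\iota\le\log\kappa$. On that part, the contribution to $\Theta_j(z^n)$ has variance at most $\kappa\,\Theta(z^n)^2/L_n$. Therefore

$$\mathbb E\|\Theta_j-\Theta\|\le2\,\mathbb P[\iota>\log\kappa]+\sqrt{\kappa/L_n},$$

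which is exponentially small by Hoeffding's inequality.

Changing one word changes $\|\Theta_j-\Theta\|$ by at most $2/L_n$. So this norm exceeds its mean by more than $L_n^{-1/4}$ with probability at most $2\mathrm e^{-\sqrt{L_n}/2}$. If this happens for no $j$, all $\Theta_j$ are exponentially close to $\Theta$. The leakage is then exponentially small by the uniform continuity of entropy [18, Lemma 2.7]. ∎
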